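# Variational Inference for Sparse Linear Models is Calibrated up to Dimension-Free Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational inference for sparse linear models is run for the sake of its covariances, which drive error bars and experimental design. The Gaussian lower bound relaxation is known to be convex for log-concave, super-Gaussian sites, but convexity does not say whether its solution resembles the posterior. We prove that it does, if the sites are log-concave with a margin and the data come from the model. For every linear functional of the signal, variational credible intervals are calibrated, the variational variance matches the true one, and the variational mean attains the Bayes risk, all up to constants depending on the margin alone. The whole covariance matrix is correct up to logarithmic factors. Nothing is assumed about the dimension, the design or the noise level, and the prior filters are arbitrary. The results cover all generalized Gaussian sites with exponent in $(1,2]$, and also hold for the Gaussian minimizing the Kullback-Leibler divergence. In the same models, the risk of MAP estimation can be polynomially larger.

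The margin cannot be dropped. For Laplace sites, we give designs under which the coverage of variational intervals tends to zero. We recover dimension-free guarantees in this case for designs that do not pin down single coefficients, and for all designs after a simple damping.

## 1 Introduction

A sparse linear model combines noisy linear measurements of a signal $u$ with a non-Gaussian prior on filter responses $s=Bu$. A point estimate of $u$ can be found by convex programming. Attaching an error bar to a feature $\theta^Tu$, or choosing the next measurement, requires the posterior covariance, which has to be approximated.

Seeger and Nickisch (2008) study the approximation obtained from Gaussian-form lower bounds on the sites (Girolami, 2001; Palmer et al., 2006). They show that it is a convex problem for log-concave, super-Gaussian sites, and they give scalable algorithms for solving it. Their goal is to represent posterior covariances faithfully. Whether the solution achieves this is left open, and there are reasons for doubt. The posterior need not be close to any Gaussian, the gap in the variational bound grows with the dimension, and the Gaussian is fitted to the data through a large nonlinear system in which errors might be amplified.

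In this paper, we show that no such amplification takes place when the convexity condition holds with a margin. The fitted Gaussian then describes the posterior of each fixed linear functional correctly up to constant factors. This includes functionals that the measurements do not see, and functionals that they determine almost exactly. Laplace sites lie on the boundary of the class, and we show that the general statement fails for them.

Earlier accuracy results are of a different kind. Katsevich and Rigollet (2024) obtain vanishing mean and covariance errors for Gaussian variational inference when the posterior is nearly Gaussian, which roughly needs a sample size above the squared dimension. For spike-and-slab priors, Ray and Szabó (2022) prove contraction rates under compatibility conditions on the design, and Castillo et al. (2024) give asymptotic guarantees for a method tailored to a low-dimensional parameter. For Gaussian-form site bounds, Ghosh et al. (2022) and Roy et al. (2025) bound a global variational risk. We know of no earlier dimension-free comparison of the fitted variational variances with the true ones, valid for all designs.

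Our main tool is a Poincaré inequality whose metric is the random precision matrix computed by the variational method. Its proof uses the classical Bochner method, which Barthe and Klartag (2020) applied to centred measures from sparse modelling. Fluctuation bounds for related centred fields are given by Brydges and Spencer (2012) and Sellke (2024). These results need the measure to be even, which a posterior is not. We exploit the symmetry of the joint law of signal and noise instead. Lemma 4 adapts a harmonic mean argument of Veysseire (2010), and the square root parameterization of the covariance follows Challis and Barber (2013).

The model and the approximations are introduced in Section 2, and the main results are stated in Section 3. Laplace sites are treated in Section 4. In Section 5, we turn to MAP estimation and experimental design, and we close with a discussion. The longer proofs are collected in the appendix.

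## 2 The Sparse Linear Model. Gaussian Approximations

Let $X\in\mathbb R^{m\times n}$ be arbitrary, and let $B\in\mathbb R^{q\times n}$ have rank $n$ and nonzero rows $b_i^T$. The model is

$$y=Xu+\varepsilon,\qquad \varepsilon\sim N(0,I),\qquad P(u)\propto e^{-U(u)},\quad U(u)=\sum_{i=1}^qV_i(s_i),\quad s=Bu. \tag{1}$$

The noise level is absorbed into $X$. Unless stated otherwise, probabilities refer to $(u,\varepsilon)$ drawn from (1). The true posterior covariance is $\Sigma^*=\mathrm{Cov}[u\,|\,y]$. We write $|\cdot|$ for the Euclidean norm, and $C,c$ for positive universal constants.

### 2.1 Sites with a Margin

Each $V_i$ is even and continuous, and twice continuously differentiable with $V_i'>0$ on $(0,\infty)$. Let $\omega_i(r)=V_i'(r)/r$. The site has *margin* $\eta\in[0,1]$ if

$$\eta\,\omega_i(r)\le V_i''(r)\le\omega_i(r)\qquad\text{for all } r>0. \tag{2}$$

The right inequality says that $V_i(\sqrt x)$ is concave, which is super-Gaussianity. For $\eta=0$, the left inequality is log-concavity. These are the two properties behind the convexity theorem of Seeger and Nickisch (2008).

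Generalized Gaussian sites $V_i(s)=\tau_i|s|^p$ with $1\le p\le2$ (Bouman and Sauer, 1993) have margin $p-1$. So do their smoothed versions $\tau_i(\delta^2+s^2)^{p/2}$. The class is closed under sums and rescalings. Note that (2) imposes no uniform bound on $V_i''$, from above or below.

### 2.2 Two Variational Criteria

For a Gaussian $Q=N(x,S)$, let $z_i=b_i^TSb_i$ and $r_i^2=(b_i^Tx)^2+z_i$. Consider

$$J(x,S)=\tfrac12|y-Xx|^2+\tfrac12\operatorname{tr}(X^TXS)-\tfrac12\log\det S+\sum_iW_i. \tag{3}$$

We treat two choices of $W_i$.

The *site bound criterion* has $W_i=V_i(r_i)$. This is the relaxation of Seeger and Nickisch (2008). To see this, use Fenchel duality to write $2V_i(r)=\min_{\pi_i}[\pi_ir^2+\kappa_i(\pi_i)]$. Minimizing $2J$ over $(x,S)$ first gives their criterion $\phi(\pi)$ plus a constant, and the same Gaussian.

The *KL criterion* has $W_i=\mathrm E_Q[V_i(s_i)]$. Here $J$ equals $\mathrm{KL}[Q\,\|\,P(\cdot|y)]$ up to a constant (Opper and Archambeau, 2009).

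For $\eta>0$, both criteria are strictly convex and coercive in $(x,S^{1/2})$. So is the first one for Laplace sites. We denote the minimizer by $(h,\Sigma)$. Stationarity in $S$ gives

$$\Sigma^{-1}=A=X^TX+G,\qquad G=\sum_i\pi_ib_ib_i^T, \tag{4}$$

where $\pi_i=\omega_i(r_i)$ for the first criterion and $\pi_i=\mathrm E_Q[V_i''(s_i)]$ for the second. All these quantities depend on $y$. For $\theta\ne0$, we write

$$e=h-u,\qquad v_\theta=\theta^T\Sigma\theta,\qquad v_\theta^*=\theta^T\Sigma^*\theta .$$

## 3 Accuracy Properties of Variational Inference

In this section, we state our main result, followed by the inequality on which it rests.

### 3.1 Calibration, Variances and Risk

**Theorem 1** *Suppose that all sites have margin $\eta>0$, and let $N(h,\Sigma)$ minimize either criterion. There is a constant $K\le C\eta^{-C}$ such that the following hold for all $n,m,q,X,B$, all $\theta\neq0$ and all $t\ge1$.*

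1. *Credible intervals are calibrated:*
$$P\big\{|\theta^T(u-h)|>Kt^3\sqrt{v_\theta}\big\}\le \exp(-t).$$
2. *Variational and true variances agree:*
$$\mathrm E\Big[\sqrt{v_\theta/v_\theta^*}+\sqrt{v_\theta^*/v_\theta}\Big]\le K.$$
3. *The mean attains the Bayes risk in every direction:*
$$\mathrm E[(h-u)(h-u)^T]\preceq K\,\mathrm E[\Sigma^*].$$
4. *With probability at least $1-\exp(-t)$,*
$$K^{-1}(t+\log q)^{-3}\,\Sigma^*\preceq\Sigma\preceq K(t+\log q)^6\,\Sigma^*.$$

The proof is given in Appendix A.3. By (1.), a single inflation factor makes the variational error bars valid across the whole model class. By (2.), the inflated bars still have the order of the exact ones. Statement (3.) covers every quadratic loss at once, including the reconstruction error and the error in a single pixel. Statement (4.) covers directions chosen after seeing the data.

Some constant factor is unavoidable. If $X=0$, $B=I$ and $V_i=|s|^p$, the site bound variance is $p^{-2/p}$, while the true one is $\Gamma(3/p)/\Gamma(1/p)$. For $p<2$, the divergence between $Q$ and the posterior is proportional to $n$ in this example. The theorem therefore cannot be explained by closeness of the two distributions.

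### 3.2 A Poincaré Inequality in the Variational Metric

Call a site *regular* if $V_i$ is smooth, its derivatives grow at most polynomially, and $V_i''$ lies between two positive constants. These constants play no role in our bounds, so regularity can be removed by approximation.

**Theorem 2** *Suppose that the sites are regular with margin $\eta>0$, and let $G=G(Xu+\varepsilon)$ be the matrix in (4). If $F(u,\varepsilon)$ is continuously differentiable, and $F$ and its gradient grow at most polynomially, then*

$$\mathrm{Var}[F]\le C\eta^{-C}\,\mathrm E\big[\nabla_uF^TG^{-1}\nabla_uF+|\nabla_\varepsilon F|^2\big].$$

The proof is given in Appendix A.2. With $\nabla^2U(u)$ in place of $G$, this would be the inequality of Brascamp and Lieb (1976). The theorem says that the curvature fitted from the data can stand in for the curvature at the unknown signal. No pointwise comparison is available, since $\pi_i$ can be huge while $V_i''(s_i)$ is small.

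To see how it is used, take $F=\theta^Te$. This function is odd in $(u,\varepsilon)$, so it has mean zero. We will show that the integrand on the right is at most a multiple of $v_\theta$. Hence the actual error is controlled by the reported variance. In turn, the reported variances grow at most like the square root of the squared errors. Together, these two bounds control both quantities.

## 4 Laplace Sites

In this section, $P(u)\propto\exp(-\|Bu\|_1)$, with scale parameters absorbed into $B$, and we use the site bound criterion. The margin is zero, and dimension-free calibration fails.

**Theorem 3** *Let $B=I$, $X=n^2(I-\mathbf 1\mathbf 1^T/n)$ and $\theta=\mathbf 1/n$. For every fixed $t>0$,*
$$P\big\{|\theta^T(u-h)|\le t\sqrt{v_\theta}\big\}\le Ct/\sqrt{\log n}+o(1)\qquad(n\to\infty).$$

The proof is given in Appendix A.4. Among the sites $|s|^p$ with $1\le p\le2$, the relaxation is therefore calibrated uniformly over dimensions and designs if and only if $p>1$.

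In the example, each coefficient is almost determined by the measurements. Dimension-free bounds can fail only if some coefficient is strongly constrained. To make this precise, define

$$\rho(X)=\min_i\,b_i^T(X^TX+B^TB)^{-1}b_i\in(0,1].$$

We also allow a *damping* $\nu\in[0,1]$, which replaces $W_i=r_i$ in (3) by $(\nu^2+r_i^2)^{1/2}$. In the double loop algorithm of Seeger and Nickisch (2008, Sect. 4.2), this amounts to adding $\nu^2$ to each $z_i$. The original method has $\nu=0$. The data and $\Sigma^*$ always refer to the exact Laplace model.

**Theorem 4** *Let $\rho=\max\{\rho(X),\min\{\nu,\rho(0)\}\}$. Statements (1.)–(3.) of Theorem 1 hold for the Laplace model with $K\le C\rho^{-C}$, and with $t^4$ in place of $t^3$.*

The proof is given in Appendix A.5. We close with two examples.

If $B=I$ and $X$ consists of $m$ rows of a Hadamard matrix with arbitrary gains, then $(X^TX+I)^{-1}$ dominates the projection onto $\ker X$, so $\rho(X)\ge1-m/n$. For $m\le n/2$, the undamped method is thus calibrated up to a universal constant, at any noise level.

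If $B$ stacks an orthonormal wavelet transform and the nearest neighbour differences of an image, then $B^TB\preceq9I$ and $\rho(0)\ge1/9$. With $\nu=1/9$, the constant is universal over all designs.

## 5 Consequences

### 5.1 Comparison with MAP Estimation

Variational inference is more expensive than MAP estimation, which is usually justified by the need for covariances. The extra effort can also improve the point estimate by a polynomial factor.

Let $u=(u_0,\dots,u_n)$, $B=I$ and $V_i=|s|^p$ with $1\le p<2$. Take the single measurement $X=(a,1,\dots,1)$, where $a=2n^{1-1/p}$, and let $\hat u$ be the posterior mode. For $j\ge1$, the optimality conditions give $\hat u_j=a^{-1/(p-1)}\hat u_0$ if $p>1$, and $\hat u_j=0$ if $p=1$. They also give $|y-X\hat u|\le1+|\hat u_0|$. Hence $|X\hat u|\le2a|\hat u_0|$ and $|y|\le3a|\hat u_0|+1$. Since $\mathrm E[y^2]\ge cn$,

$$\mathrm E[(\hat u_0-u_0)^2]\ge c\,n^{2/p-1}-C.$$

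The Bayes risk for $u_0$ is at most its prior variance. The risk of the variational mean is therefore bounded independently of $n$. This follows from Theorem 1 if $p>1$, and from Theorem 4 if $p=1$, where $\rho(X)\ge1/3$.

### 5.2 Bayesian Experimental Design

Candidate measurements $X_*$ are scored by $\Delta(X_*)=\log\det(I+X_*\Sigma X_*^T)$. Let $\Delta^*$ be the same score with the true covariance. For $M\succeq0$ and $\lambda\ge1$, we have $\log\det(I+\lambda M)\le\lambda\log\det(I+M)$. On the event in Theorem 1, (4.), the scores $\Delta$ and $\Delta^*$ therefore agree within a factor $K(t+\log q)^6$, for all candidates simultaneously.

Now suppose that the design is built in $R$ rounds, each choosing from a fixed list of $N\ge2$ candidates by any rule based on past data. At most $N^{R+1}$ designs can occur, and the rule does not affect the posterior. Draw all noise in advance, and take a union bound over these designs. The same conclusion then holds in all rounds, with $t$ replaced by $t+(R+1)\log N$ in the factor.

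## 6 Discussion

A quantitative form of the condition that makes the Gaussian lower bound relaxation convex also makes it accurate. The guarantee needs neither asymptotic normality nor incoherence of the design, and it applies to the Gaussian actually fitted to the data.

Our results have three limitations. They concern data drawn from the model, rather than a worst-case signal. We have not optimized the constants, so they should not be read as practical inflation factors. Finally, the results concern the exact variational optimum, and do not account for Lanczos truncation errors.

For undamped Laplace sites and arbitrary designs, Theorem 3 shows that the error bars may need inflation by a factor of order $\sqrt{\log n}$. We do not know whether a power of $\log q$ always suffices. Student's t and Bernoulli sites are not covered here.

## A Proofs

We write $\alpha\lesssim\beta$ for $\alpha\le C\eta^{-C}\beta$, also in the ordering of symmetric matrices. The $L^k$ norm of a random variable is $\|\cdot\|_k$, and $\partial_a$ is the derivative in $u$ along $a$, with $\varepsilon$ fixed. The sites are regular until this assumption is removed in Appendix A.3.

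We use two standard facts. First, for a smooth, strongly log-concave density $e^{-\Phi}$, the Cramér-Rao and Brascamp-Lieb inequalities state that

$$(\mathrm E[\nabla^2\Phi])^{-1}\preceq\mathrm{Cov}\preceq\mathrm E[(\nabla^2\Phi)^{-1}]. \tag{5}$$

Second, marginals of log-concave laws are log-concave, and a log-concave density on $\mathbb R$ with mean $\mu$ and standard deviation $\tau$ is at most $C\tau^{-1}\exp(-c|x-\mu|/\tau)$.

### A.1 Preliminary Results

By (2), $\omega_i(r)$ is nonincreasing and $r^{1-\eta}\omega_i(r)$ is nondecreasing. In particular,

$$\omega_i(r)/\omega_i(r')\le\max\{1,r'/r\}. \tag{6}$$

**Lemma 1** *If $Z$ is a log-concave random variable and $r^2=\mathrm E[Z^2]$, then*
$$\mathrm E[V_i''(Z)]\le C\omega_i(r),\qquad \mathrm E[1/V_i''(Z)]\le\frac{2}{\eta\,\omega_i(r)}.$$

*Proof.* The density of $Z$ is at most $C/(\tau+|x-\mu|)$, hence at most $C/r$ for $|x|\le r/2$. Therefore
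$$\mathrm E[V_i''(Z)]\le (C/r)V_i'(r/2)+\omega_i(r/2)\le C\omega_i(r).$$
The second claim follows from (2) and (6), which give

$$\frac1{V_i''(Z)}\le\frac{1+|Z|/r}{\eta\,\omega_i(r)}. \tag{7}$$
∎

By Lemma 1 and Jensen's inequality, both criteria satisfy $\omega_i(r_i)\lesssim\pi_i\le C\omega_i(r_i)$.

The next lemma is a form of Thomson's principle for electrical networks. For positive weights $\alpha$, let $A_\alpha=X^TX+\sum_i\alpha_ib_ib_i^T$.

**Lemma 2** *If $\alpha$ is random, $\beta$ is fixed and $k\ge1$, then*
$$\|\theta^TA_\alpha^{-1}\theta\|_k\le\max\{1,\max_i\|\beta_i/\alpha_i\|_k\}\;\theta^TA_\beta^{-1}\theta.$$

*Proof.* Let $w=A_\beta^{-1}\theta$ and $x=A_\alpha^{-1}\theta$. Applying Cauchy-Schwarz to $\theta^Tx=(Xw)^TXx+\sum_i\beta_i(b_i^Tw)(b_i^Tx)$ gives
$$\theta^TA_\alpha^{-1}\theta\le|Xw|^2+\sum_i(\beta_i/\alpha_i)\,\beta_i(b_i^Tw)^2.$$
Now take norms. ∎

We next study how the variational solution reacts to the data. Let
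$$\Psi(x)=\min_S\big[J(x,S)-\tfrac12|y-Xx|^2\big],$$
with minimizer $S(x)$. The function $\Psi$ is even and convex, and (4) holds for each $S(x)$, with a matrix $G$ depending on $x$. The mean $h$ minimizes $\frac12|y-Xx|^2+\Psi(x)$, and $\Sigma=S(h)$. In particular, $h$ is odd in $y$.

**Lemma 3** *$\Psi$ is $C^2$, $S(\cdot)$ is $C^1$, and $D=\nabla^2\Psi$ satisfies $G\lesssim D\preceq G$. With $H=X^TX+D(h)$ and $F=\theta^Te$,*

$$\nabla_uF^TG^{-1}\nabla_uF+|\nabla_\varepsilon F|^2\le\theta^TH^{-1}\theta\lesssim v_\theta, \tag{8}$$

$$|\partial_aF|\lesssim\sqrt{v_\theta\,a^TGa},\qquad|\partial_a\log v_\theta|\le2\sqrt{a^TGa}. \tag{9}$$

*Proof.* Fix $x_0$, write $S(x_0)=LL^T$, and parameterize $S=LM^2L^T$ with $M$ symmetric positive definite. The vector $\xi_i=(b_i^Tx,\,ML^Tb_i)$ is linear in $(x,M)$ and has length $r_i$. The two criteria have $W_i=V_i(|\xi_i|)$ and $W_i=\mathrm E[V_i(\xi_i^T\hat g)]$ respectively, where $\hat g=(1,g)$ and $g\sim N(0,I)$.

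We claim that in both cases

$$\nabla^2W_i\succeq(\eta/3)\,\omega_i(r_i)I,\qquad(\nabla^2W_i)_{11}\le\pi_i. \tag{10}$$

In the first case, the eigenvalues are $V_i''(r_i)$ and $\omega_i(r_i)$, so (10) follows from (2). In the second, $(\nabla^2W_i)_{11}=\pi_i$. For a direction $\dot\xi$, let $Y=\dot\xi^T\hat g$ and $Z=\xi_i^T\hat g$. Then
$$\mathrm E[V_i''(Z)Y^2]\ge\frac{(\mathrm E[Y^2])^2}{\mathrm E[Y^2/V_i''(Z)]}\ge\frac{\eta\,\omega_i(r_i)}{1+\sqrt3}\,|\dot\xi|^2,$$
by (7) and $\mathrm E[Y^4]\le3(\mathrm E[Y^2])^2$. This proves (10).

At $(x_0,I)$, the function minimized in $\Psi$ has the following second derivative along $(w,N)$:

$$\|XLN\|_F^2+\|N\|_F^2+\sum_i\dot\xi_i^T(\nabla^2W_i)\dot\xi_i,\qquad\dot\xi_i=(b_i^Tw,\,NL^Tb_i). \tag{11}$$

This is positive definite in $N$, so the implicit function theorem gives the stated smoothness. Moreover, $w^TDw$ is the minimum of (11) over $N$, attained at the derivative of the optimal $M$ along $w$. Now (10) gives $G\lesssim D$, and the choice $N=0$ gives $D\preceq G$. Since $\theta^TS\theta=|ML^T\theta|^2$, the derivative of $\log\theta^TS(x)\theta$ along $w$ has modulus at most $2\|N\|_F\le2\sqrt{w^TDw}$.

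Differentiating $X^TXh+\nabla\Psi(h)=X^Ty$ gives
$$de=H^{-1}(X^Td\varepsilon-D\,du).$$
With $w=H^{-1}\theta$, we have $\nabla_uF=-Dw$ and $\nabla_\varepsilon F=Xw$. Since $DG^{-1}D\preceq D$ and $A\lesssim H$, this proves (8). The first part of (9) follows by Cauchy-Schwarz.

Finally, $w=\partial_ah=H^{-1}X^TXa$ minimizes $|X(w-a)|^2+w^TDw$. Hence $w^TDw\le a^TDa\le a^TGa$, which proves the second part of (9). ∎

We will compare everything with a deterministic reference, built from the prior moments:

$$\bar r_i^2=\mathrm E[s_i^2],\quad\bar\pi_i=\omega_i(\bar r_i),\quad\bar G=\sum_i\bar\pi_ib_ib_i^T,\quad\bar A=X^TX+\bar G,\quad\bar v_\theta=\theta^T\bar A^{-1}\theta.$$

**Lemma 4**

1. *$b_i^T\bar G^{-1}b_i\le C\bar r_i^2$ and $\mathrm E[\bar v_\theta/v_\theta^*]\le C$. These hold for $\eta=0$ as well.*
2. *The prior satisfies $\mathrm{Var}[f]\le(2/\eta)\,\mathrm E[\nabla f^T\bar G^{-1}\nabla f]$.*

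*Proof.* By Lemma 1, $\mathrm E[\nabla^2U]\preceq C\bar G$. Applying (5) to the prior gives the first claim. Applying it to the posterior and averaging gives $\mathrm E[\Sigma^{*-1}]\preceq C\bar A$. With $\bar w=\bar A^{-1}\theta$, Cauchy-Schwarz gives $\bar v_\theta^2\le v_\theta^*\,\bar w^T\Sigma^{*-1}\bar w$, which completes (1.).

For (2.), change coordinates linearly so that $\bar G=I$. For regular sites, the operator $\mathcal L=\Delta-\nabla U\cdot\nabla$ is essentially self-adjoint on $C_c^\infty$ and has discrete spectrum. Test functions and eigenfunctions satisfy Bochner's identity (see Bizeul et al., 2026, Sect. 2):

$$\mathrm E[(\mathcal L\varphi)^2]=\mathrm E\|\nabla^2\varphi\|_F^2+\mathrm E[\nabla\varphi^T(\nabla^2U)\nabla\varphi]. \tag{12}$$

Let $\lambda$ be the spectral gap, $\varphi$ a corresponding eigenfunction, and $w=\nabla\varphi$. The left side of (12) equals $\lambda\mathrm E|w|^2$. The first term on the right is at least $\lambda(\mathrm E|w|^2-|\mathrm Ew|^2)$. By Cauchy-Schwarz and Lemma 1,

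$$\lambda|\mathrm Ew|^2\ge\mathrm E[w^T(\nabla^2U)w]\ge\sum_i\frac{(b_i^T\mathrm Ew)^2}{\mathrm E[1/V_i''(s_i)]}\ge\frac\eta2|\mathrm Ew|^2.$$

The second expression is positive, so $\mathrm Ew\ne0$. Hence $\lambda\ge\eta/2$. ∎

### A.2 Proof of Theorem 2

We keep coordinates with $\bar G=I$, and let $a_i=b_i/|b_i|$. By Lemma 4, (2.), we have $\bar r_i\lesssim|b_i|$. Fix $\varepsilon$. Until the last step of this section, expectations are over $u$ only, and $\|\cdot\|$ is the $L^2$ norm. Define

$$\mu(f)=\max_i\frac{\mathrm E[f^2\pi_i]}{\bar\pi_i},\qquad\delta(f)=\max_i\|\partial_{a_i}f\|.$$

Since $\sum_j\bar\pi_jb_jb_j^T=I$, every unit vector $a$ satisfies

$$\mathrm E[f^2\,a^TGa]\le\mu(f). \tag{13}$$

The next lemma is the central step. It says that a slowly varying function cannot concentrate where a variational precision is large.

**Lemma 5** *If $f$ is bounded and $C^1$ with bounded gradient, then $\mu(f)\lesssim\|f\|^2+\|f\|\,\delta(f)$.*

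*Proof.* Let $\mathcal N=\|f\|^2+\|f\|\delta(f)$ and $c_i=\bar r_i\bar\pi_i=V_i'(\bar r_i)$.

We first treat the true curvatures. Let $\mu_0=\max_i\mathrm E[f^2V_i''(s_i)]/\bar\pi_i$, and let $a$ be one of the $a_i$. Integration by parts gives
$$\|f\partial_aU\|^2=\mathrm E[f^2\partial_a^2U]+2\mathrm E[f\,\partial_af\,\partial_aU]\le\mu_0+2\delta(f)\|f\partial_aU\|.$$
Thus $\|f\partial_aU\|\le\sqrt{\mu_0}+2\delta(f)$. For bounded Lipschitz $\chi$, a second integration by parts gives

$$|\mathrm E[f^2\partial_a\chi]|=|\mathrm E[\chi(f^2\partial_aU-2f\partial_af)]|\le\sup|\chi|\cdot\|f\|\big(\sqrt{\mu_0}+4\delta(f)\big).$$

Take $a=a_i$, and let $\chi$ be $V_i'(s_i)$ truncated to $[-c_i,c_i]$. Then $\partial_a\chi=|b_i|V_i''(s_i)$ for $|s_i|<\bar r_i$. For $|s_i|>\bar r_i$, we have $\partial_a\chi=0$ and $V_i''(s_i)\le\bar\pi_i$. Using $\bar r_i\lesssim|b_i|$, we obtain $\mu_0\lesssim\mathcal N+\|f\|\sqrt{\mu_0}$, and so $\mu_0\lesssim\mathcal N$. Substituting back,

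$$|\mathrm E[f^2\partial_{a_i}\chi]|\lesssim\mathcal N\sup|\chi|. \tag{14}$$

We now turn to the variational precisions. For $\zeta>0$, define
$$\chi_i(s,\zeta)=\int_0^s\Big(\omega_i\big(\sqrt{t^2+\zeta^2}\big)-\bar\pi_i\Big)_+dt.$$
This function is $C^1$. Its integrand vanishes unless $r=\sqrt{t^2+\zeta^2}<\bar r_i$. In that range,
$$\omega_i(r)\le\bar\pi_i(\bar r_i/r)^{1-\eta}\le c_i/r,\qquad|\omega_i'(r)|\le\omega_i(r)/r.$$
It follows that

$$|\chi_i|\le c_i/\eta,\qquad0\le\zeta\,\partial_s\chi_i\le c_i,\qquad\zeta|\partial_\zeta\chi_i|\le c_i\int_0^\infty\frac{\zeta^2\,dt}{(t^2+\zeta^2)^{3/2}}=c_i. \tag{15}$$

Let $\chi=\chi_i(b_i^Th,\sqrt{z_i})$, viewed as a function of $u$, and let $a=a_i$. We have $\partial_a(b_i^Th)=|b_i|+\partial_a(b_i^Te)$. By (9) with $\theta=b_i$,
$$|\partial_a(b_i^Te)|+|\partial_a\sqrt{z_i}|\lesssim\sqrt{z_i}\,\sqrt{a^TGa}.$$
The factor $\sqrt{z_i}$ is exactly what (15) requires. By the chain rule,
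$$\Big|\partial_a\chi-|b_i|\big(\omega_i(r_i)-\bar\pi_i\big)_+\Big|\lesssim c_i\sqrt{a^TGa}.$$

Multiply by $f^2$, take expectations, and divide by $|b_i|\bar\pi_i$. By (13), (14), (15) and $\pi_i\le C\omega_i(r_i)$, we obtain
$$\mu(f)\lesssim\mathcal N+\|f\|\sqrt{\mu(f)}.$$
Since $\mu(f)$ is finite for regular sites, the lemma follows. ∎

For $\varphi\in C_c^\infty$, apply Lemma 5 to each $f=b_i^T\nabla\varphi$ and sum over $i$. This gives

$$\mathrm E[\nabla\varphi^TG\nabla\varphi]\lesssim\mathrm E|\nabla\varphi|^2+\mathrm E\|\nabla^2\varphi\|_F^2\lesssim\|\mathcal L\varphi\|^2,$$

where the last step uses the spectral gap from Lemma 4 and (12). Therefore
$$|\mathrm E[F\,\mathcal L\varphi]|=|\mathrm E[\nabla_uF^T\nabla\varphi]|\lesssim\mathrm E[\nabla_uF^TG^{-1}\nabla_uF]^{1/2}\,\|\mathcal L\varphi\|.$$

The functions $\mathcal L\varphi$ are dense among the mean zero functions in $L^2$. Hence $\mathrm{Var}_u[F]\lesssim\mathrm E_u[\nabla_uF^TG^{-1}\nabla_uF]$ for each $\varepsilon$. Finally, independence gives
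$$\mathrm{Var}[F]\le\mathrm E[\mathrm{Var}_uF]+\mathrm E[\mathrm{Var}_\varepsilon F],$$
and the Gaussian Poincaré inequality bounds the last term by $\mathrm E|\nabla_\varepsilon F|^2$. This proves Theorem 2.

### A.3 Proof of Theorem 1

Let $F=\theta^Te$. We first show that for all $k\ge1$,

$$\|v_\theta\|_k\lesssim k^2\bar v_\theta,\qquad\|F^2\|_k\lesssim k^4\bar v_\theta,\qquad\|\bar v_\theta/v_\theta\|_k\lesssim k^2. \tag{16}$$

All these norms are finite, since for regular sites $h$ is Lipschitz and the $\pi_i$ are bounded above and below.

**Upper bounds.** The function $F|F|^{k-1}$ is odd, so it has mean zero. Theorem 2 and (8) give $\mathrm E|F|^{2k}\lesssim k^2\,\mathrm E[|F|^{2k-2}v_\theta]$. By Hölder's inequality,

$$\|F^2\|_k\lesssim k^2\|v_\theta\|_k. \tag{17}$$

Let $\Lambda=\max\{1,\max_i\|\bar\pi_i/\pi_i\|_k\}$. Lemma 2 gives $\|v_\theta\|_k\le\Lambda\bar v_\theta$. For $\theta=b_i$, Lemma 4 gives $\bar v_\theta\le C\bar r_i^2$. Moreover, $r_i\le|s_i|+|b_i^Te|+\sqrt{z_i}$, and $\|s_i\|_k\le Ck\bar r_i$ by log-concavity. Together with (17), these bounds yield
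$$\|r_i\|_k\lesssim k\sqrt\Lambda\,\bar r_i.$$
By (6), $\bar\pi_i/\pi_i\lesssim1+r_i/\bar r_i$. Hence $\Lambda\lesssim k\sqrt\Lambda$, that is, $\Lambda\lesssim k^2$. This proves the first two bounds in (16).

**Lower bound on the variance.** Fix $\varepsilon$. Let $Y=\bar v_\theta/v_\theta$ and $f=Y^{j/2}$, for an integer $j\ge0$. By (9) and (13), $\delta(f)\le j\sqrt{\mu(f)}$. Lemma 5 then gives $\mu(f)\lesssim(j+1)^2\|f\|^2$.

With $\bar w=\bar A^{-1}\theta$, Cauchy-Schwarz gives $Y\le\bar w^TA\bar w/\bar w^T\bar A\bar w$. Therefore
$$\mathrm E_u[Y^{j+1}]\le\max\{\|f\|^2,\mu(f)\}\lesssim(j+1)^2\,\mathrm E_u[Y^j].$$
Induction on $j$ proves the third bound in (16).

**Comparison for fixed data.** Let $T^2=\max\{1,\max_i\mathrm E[(b_i^Te)^2\,|\,y]/z_i\}$. We claim that for every $y$,

$$\Sigma^*\lesssim T\,\Sigma,\qquad\Sigma\lesssim T^2\,\Sigma^*. \tag{18}$$

Let $r_i^*=\mathrm E[s_i^2\,|\,y]^{1/2}$. The triangle inequality gives $\big|r_i^*-|b_i^Th|\big|\le T\sqrt{z_i}$, so $r_i^*\le2Tr_i$. By Lemma 1 and (6),
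$$\pi_i\,\mathrm E[1/V_i''(s_i)\,|\,y]\lesssim T.$$
The upper bound in (5) and Lemma 2, both applied conditionally on $y$, give the first claim.

For the second, let $\lambda\ge1$ be minimal with $\Sigma\preceq\lambda\Sigma^*$. Then $\sqrt{z_i}\le\sqrt\lambda\,r_i^*$, and so
$$r_i\le r_i^*+2T\sqrt{z_i}\le3T\sqrt\lambda\,r_i^*.$$
The lower bound in (5), Lemma 1 and (6) give
$$\Sigma^{*-1}\preceq X^TX+C\sum_i\omega_i(r_i^*)b_ib_i^T\lesssim T\sqrt\lambda\,\Sigma^{-1}.$$
Thus $\lambda\lesssim T\sqrt\lambda$, which proves (18).

**Removing regularity.** For a general site and $0<\delta<1/2$, let
$$V_i^\delta(s)=\int V_i\big(\lambda\sqrt{s^2+\delta^2}\big)\,\psi_\delta(\lambda)\,d\lambda+\delta s^2,$$
where $\psi_\delta$ is a smooth probability density supported in $[1-\delta,1+\delta]$. The substitution $s\mapsto\sqrt{s^2+\delta^2}$ preserves (2), because the new second derivative is a convex combination of $V_i''$ and $\omega_i$. Rescalings and sums preserve (2) as well. So $V_i^\delta$ is regular with margin $\eta$.

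As $\delta\to0$, $V_i^\delta\to V_i$ locally uniformly, with a common linear lower bound and a common quadratic upper bound. Also, $\omega_i^\delta\to\omega_i$ locally uniformly on $(0,\infty)$. Hence the prior densities, the prior and posterior moments, and $\bar A$ converge. For each $y$, the convex criteria converge to a criterion with a unique minimizer, so $(h,\Sigma)$ converges too.

Thus (18) passes to the limit pointwise, and (16) and Lemma 4, (1.) pass to the limit by Fatou's lemma. For Lemma 4, (1.), this argument also covers Laplace sites.

**Conclusion.** By (16) and Cauchy-Schwarz,
$$\|F^2/v_\theta\|_k\lesssim k^6.$$
Markov's inequality with $k=t$ proves (1.).

Since $v_\theta^*\le\mathrm E[F^2\,|\,y]$, we have $\mathrm E[v_\theta^*/v_\theta]\lesssim1$. Also,
$$\mathrm E\sqrt{v_\theta/v_\theta^*}\le\big(\mathrm E[v_\theta]\,\mathrm E[1/v_\theta^*]\big)^{1/2}\lesssim1$$
by (16) and Lemma 4. This proves (2.).

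Jensen's inequality and Lemma 4 give $\bar v_\theta\le C\,\mathrm E[v_\theta^*]$. Hence $\mathrm E[F^2]\lesssim\mathrm E[v_\theta^*]$ for every $\theta$, which is (3.).

Finally, conditional Jensen gives $\|T^2\|_k\lesssim(1+q)^{1/k}k^6$. Markov's inequality with $k=t+\log q$, together with (18), proves (4.).

### A.4 Proof of Theorem 3

Here $\pi_i=1/r_i$. By (4), $z_i\le r_i$, so $r_i^2\le h_i^2+r_i$ and $r_i\le1+|h_i|$. Stationarity in the mean reads
$$X^TXe+f=X^T\varepsilon,\qquad f_i=h_i/r_i\in[-1,1].$$
In particular, $\sum_if_i=0$.

With probability tending to one, $|\varepsilon|\le2\sqrt n$, and the empirical distribution function of the $u_i$ is uniformly within $n^{-1/3}$ of the Laplace one. We work on this event, with $n$ large. Stationarity gives $|h_i-u_i-\alpha|\le1/n$ for all $i$, where $\alpha=\mathbf 1^Te/n$.

At least $90\%$ of the $u_i$ exceed $-2$. If $\alpha\ge6$, these indices have $h_i\ge3$ and $f_i\ge3/4$, which contradicts $\sum_if_i=0$. By symmetry, $|\alpha|\le6$. It follows that $\sum_i\pi_i\ge cn$.

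Let $\vartheta$ be any probability vector, and let $g=\pi/\sum_j\pi_j$. Apply Cauchy-Schwarz to $\vartheta^Tx=g^Tx+n^{-2}(\vartheta-g)^TXx$. This gives

$$v_\vartheta\le\Big(\sum_j\pi_j\Big)^{-1}+4n^{-4}. \tag{19}$$

Hence $z_i\le C/n$, and $r_i\le|u_i+\alpha|+Cn^{-1/2}$.

For each integer $j$ with $n^{-1/4}\le2^{-j}\le1$, at least $cn2^{-j}$ indices satisfy $2^{-j-1}<u_i+\alpha\le2^{-j}$. Each such group contributes at least $cn$ to $\sum_i\pi_i$. Therefore $\sum_i\pi_i\ge cn\log n$, and (19) gives $v_\theta\le C/(n\log n)$.

On the other hand, $\bar v_\theta=\sqrt2/n$, so Lemma 4 gives $\mathrm E[1/v_\theta^*]\le Cn$. The posterior density of $\theta^Tu$ is at most $C/\sqrt{v_\theta^*}$. For any fixed $\ell$, it follows that
$$P\{|\theta^T(u-h)|\le\ell\}\le C\ell\sqrt n.$$
Taking $\ell=Ct/\sqrt{n\log n}$ completes the proof.

### A.5 Proof of Theorem 4

In this section, $\lesssim$ hides a factor $C\rho^{-C}$. Let $\tilde v_\theta=\theta^T(X^TX+B^TB)^{-1}\theta$.

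**The prior.** We use a standard Gaussian mixture argument (see Brydges and Spencer, 2012; Eskenazis et al., 2018). Write
$$e^{-|s|}=\int_0^\infty N(s\,|\,0,\gamma)\,e^{-\gamma/2}\,d\gamma.$$
Given the mixing variables, $u$ is centred Gaussian with precision $\sum_i\gamma_i^{-1}b_ib_i^T$. Moreover, $\mathrm E[\gamma_i\,|\,u]=1+|s_i|$. The density of $s_i$ is $e^{-|s|}$ times an even log-concave function, so $\mathrm E|s_i|\le1$. Lemma 2 gives $\mathrm{Cov}[u]\preceq2(B^TB)^{-1}$.

The Kannan-Lovász-Simonovits theorem (Bizeul et al., 2026, Theorem 1.1) states that every log-concave law satisfies $\mathrm{Var}[f]\le C\|\mathrm{Cov}\|_{\mathrm{op}}\,\mathrm E|\nabla f|^2$. This is the only place where we use it. It shows that $(u,\varepsilon)$ satisfies a Poincaré inequality with a universal constant, in the norm

$$\big(|Bu|^2+|\varepsilon|^2\big)^{1/2}. \tag{20}$$

Let $\bar r=\min_i\bar r_i$. Then $\bar G\preceq B^TB/\bar r$, so Lemma 4, (1.) gives $\bar r\rho(0)\le C\bar r^2$. Since $\rho\le\rho(0)$, we obtain $\bar G\lesssim B^TB$, and therefore

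$$\mathrm E[\tilde v_\theta/v_\theta^*]\lesssim1. \tag{21}$$

**Curvature of the penalty.** At any $x$, we have $\pi_i=1/R_i$ with $R_i^2=\nu^2+r_i^2$. We claim that $\nu^2+z_i\ge\rho^2$, so that $\pi_i\le1/\rho$. This is clear if $\rho\le\nu$. Otherwise $\rho=\rho(X)$. Let $\kappa=\max\{1,\max_i\pi_i\}$. Then $z_i\ge\rho/\kappa$ and $\pi_i\le\sqrt{\kappa/\rho}$. Hence $\kappa\le1/\rho$, which proves the claim. Also, $z_i\le R_i$ implies $R_i\le2+|b_i^Tx|$.

The proof of Lemma 3 applies to $W_i=(\nu^2+|\xi_i|^2)^{1/2}$, except for the lower bound on $D$, which we now replace. Write $\dot\xi_i=(\alpha_i,\beta_i)$ in (11), with $\alpha_i=b_i^Tw$. Since $L^TGL\preceq I$, we have $\|N\|_F^2\ge\sum_i\pi_i|\beta_i|^2$. So (11) is at least
$$\sum_i\pi_i\Big[\alpha_i^2+2|\beta_i|^2-(\xi_i^T\dot\xi_i)^2/R_i^2\Big].$$
By Cauchy-Schwarz,
$$(\xi_i^T\dot\xi_i)^2\le\big((b_i^Tx)^2+z_i/2\big)\big(\alpha_i^2+2|\beta_i|^2\big).$$
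The $i$-th summand is therefore at least $(\nu^2+z_i/2)R_i^{-3}\alpha_i^2$. We conclude that

$$\frac{\rho^2}2\sum_i\frac{b_ib_i^T}{(2+|b_i^Tx|)^3}\preceq D(x)\preceq G\preceq\rho^{-1}B^TB. \tag{22}$$

**Size of the fitted coefficients.** Take two points $(u,\varepsilon)$ and $(u',\varepsilon')$ at distance $d$ in the norm (20), with variational means $h$ and $h'$. Let $\bar D$ be the average of $D$ over the segment between the means. Subtracting the stationarity equations shows that $h-h'$ minimizes $|Xw-(y-y')|^2+w^T\bar Dw$. Comparing with $w=u-u'$ gives
$$(h-h')^T\bar D(h-h')\le d^2/\rho.$$

If $b_i^Th\ge1$ and $b_i^Th'\le0$, then (22) bounds the left side from below by
$$\frac{\rho^2}2\,b_i^Th\int_0^1(2+t)^{-3}dt\ge\frac{\rho^2}{54}\,b_i^Th.$$
Thus $b_i^Th\le1+54\rho^{-3}d_i^2$, where $d_i$ is the distance from $(u,\varepsilon)$ to the set $\{b_i^Th\le0\}$.

This set has probability at least $1/2$, because $h$ is odd. The Poincaré inequality then gives $\|d_i\|_k\le Ck$ (Gromov and Milman, 1983). By symmetry, $\|b_i^Th\|_k\lesssim k^2$.

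**Conclusion.** Lemma 2 and (22) give
$$\|v_\theta\|_k\le\|\theta^TH^{-1}\theta\|_k\lesssim k^6\tilde v_\theta,\qquad v_\theta\ge\rho\,\tilde v_\theta.$$
By the first inequality in (8) and by (22), the squared gradient of $F=\theta^Te$, in the norm dual to (20), is at most $\rho^{-1}\theta^TH^{-1}\theta$. All moments of $F$ are finite by the preceding step. Arguing as for (17), we obtain $\|F^2\|_k\lesssim k^8\tilde v_\theta$, and hence $\|F^2/v_\theta\|_k\lesssim k^8$. With these bounds and (21), statements (1.)–(3.) follow exactly as at the end of Appendix A.3.
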